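\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ES}{ES}
\DeclareMathOperator{\id}{id}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\alph{enumi})}
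\allowdisplaybreaks

\begin{document}
\title[Rolling planning horizons in dynamic reinsurance]{Rolling planning horizons in dynamic reinsurance: a sharp threshold under spectral risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An insurer who minimizes the recursive cost of capital may plan only $k$ periods ahead and renew the plan in every period. We ask which share of the optimal long-run saving from reinsurance this secures for all distributions of claims and income and all initial capitals. We work in the stationary discrete-time model with a budget constraint, a spectral risk measure and a concave Wang premium principle under which reinsurance can be worthwhile. The answer depends on the discount factor $\beta$ and on the rate on line $\ell$ at the lowest quantile level charged by the risk measure. If $\beta<\ell$, the guaranteed share is positive for every $k$ and tends to one at the exact exponential rate $\beta/\min\{\ell,1\}$. If $\beta>\ell$, it is zero for every $k$. Under Expected Shortfall and the expected premium principle with $\ell<1$, the guaranteed share of the myopic policy is exactly $(1-\beta/\ell)^+$.
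\end{abstract}
\maketitle

{\small
\noindent\textsc{Key words:} Optimal reinsurance, cost of capital, spectral risk measure, rolling horizon, myopic policy

\noindent\textsc{AMS subject classifications:} 91G05, 91G70, 90C40}

\section{Introduction}

Most of what is known about reinsurance design under risk measures concerns a single period. Following \citet{CaiTan2007} and \citet{ChiTan2013}, the static problem has been solved for distortion risk measures and distortion premiums by \citet{Assa2015} and \citet{Zhuang2016}, and under budget and other constraints by \citet{Lo2017}. An insurer who applies such a solution year after year follows a myopic policy.

\citet{Glauner2020} introduced a dynamic model in which this practice can be assessed. The capital requirement of each period covers the current loss and the future cost of capital, and reinsurance must be paid for out of the current surplus. He showed that a myopic policy is optimal under Value-at-Risk with deterministic income, see also \citet{BauerleGlauner2022}, and under positive homogeneous risk measures when the budget constraint is dropped. A two-period example with Expected Shortfall indicates that this fails in general. The size of the loss is not studied there, nor whether looking a few periods ahead repairs it.

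Policies that repeatedly solve a finite horizon problem are classical in control theory. For discounted problems, \citet{HernandezLasserre1990}, \citet{AldenSmith1992} and \citet{Siddig2021} give additive error bounds which decay like a power of the discount factor. Their constants grow with the size of the costs, so the resulting horizon depends on the data. \citet{GrueneRantzer2008} obtain relative bounds for deterministic systems by assuming that the value functions are dominated by a multiple of the running cost. Moving horizons under risk measures are treated by \citet{CohenElliott2009} with regard to time consistency and by \citet{Schiessl2025} with regard to average performance. To our knowledge, no distribution-free performance guarantee is known for the reinsurance model outside the cases where myopia is optimal.

In this paper we ask whether there is a planning horizon that is adequate for \emph{every} insurance portfolio. A policy is measured by the cost of capital it saves compared with never reinsuring. Let $e_k$ be the share of the optimal saving that is guaranteed by planning $k$ periods ahead. We consider spectral risk measures and concave Wang premium principles under which reinsurance can be worthwhile. Let $\alpha$ be the lowest quantile level charged by the risk measure, and let $\ell$ be the price per unit of cover, or rate on line, of a layer that is hit with probability $1-\alpha$. With discount factor $\beta$, we prove
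\begin{align*}
\beta<\ell:&\qquad e_k>0 \text{ for all } k \quad\text{and}\quad \lim_{k\to\infty}(1-e_k)^{1/k}=\frac{\beta}{\min\{\ell,1\}},\\
\beta>\ell:&\qquad e_k=0 \text{ for all } k.
\end{align*}
Thus, threshold and rate depend on the spectrum only through the point where it starts, even if it is unbounded. The reason is that the risk measure treats the payment of such a layer as certain. Capital invested in it can compound at the factor $1/\ell$, and this competes with discounting. For Expected Shortfall and the expected premium principle with $\ell<1$, we also find the exact value $e_1=(1-\beta/\ell)^+$.

Section \ref{sec:risk} provides the required inequalities for risk measures. In Section \ref{sec:model}, we recall the model and restate it in terms of savings. The guarantee for $\beta<\ell$ is derived in Section \ref{sec:finite} and an explicit bound for the myopic policy in Section \ref{sec:myopic}. In Section \ref{sec:worst}, we construct worst-case portfolios and obtain the main result, Theorem \ref{thm:main}. Section \ref{sec:examples} treats Expected Shortfall.

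\section{Spectral risk measures and Wang premium principles}\label{sec:risk}

We fix an atomless probability space. Positive values of the argument of a risk measure are losses, and increasing means non-decreasing. Let $g,h:[0,1]\to\R_+$ be continuous, increasing and concave with $g(0)=h(0)=0$, $g(1)=1$ and $h(1)=1+\theta\geq1$. The associated \emph{spectral risk measure} and \emph{Wang premium principle} are
\[
\rho(X)=\int_0^1F_X^{-1}(1-s)\dif g(s),\qquad \pi(W)=\int_0^\infty h\big(\P(W>t)\big)\dif t,\quad W\geq0.
\]
Expected Shortfall $\ES_\alpha$ has $g(s)=\min\{s/(1-\alpha),1\}$, and the expected premium principle has $h(s)=(1+\theta)s$. In general we put
\[
\alpha=1-\min\{s:g(s)=1\},\qquad \ell=h(1-\alpha),\qquad \kappa=\sup_{0<s\leq1}\frac{g(s)}{h(s)}\in[1/\ell,\infty].
\]
For $W\geq0$ one has $\rho(W)=\int_0^\infty g(\P(W>t))\dif t$. So if $\kappa\leq1$, no cover relieves more capital than it costs. We exclude this case throughout.

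\begin{assumption}\label{ass}
It holds $\kappa>1$.
\end{assumption}

Both $\rho$ and $\pi$ are monotone, positive homogeneous, subadditive and comonotonic additive, and $\rho$ is translation invariant. For the representations and comonotonic additivity see \citet{Dhaene2012}. All random variables below satisfy $\rho(|X|)<\infty$. Gains are evaluated by
\[
\Ec[X]=-\rho(-X)=\int_0^1F_X^{-1}(s)\dif g(s).
\]
This functional is monotone, translation invariant, positive homogeneous and comonotonic additive. Subadditivity of $\rho$ gives
\begin{equation}\label{eq:add}
\Ec[V]+\Ec[W]\leq\Ec[V+W]\leq\Ec[V]+\rho(W).
\end{equation}

\begin{lemma}\label{lem:risk}
Let $V,W\geq0$.
\begin{enumerate}
\item If $u:\R_+\to\R_+$ is increasing and concave, then $\rho(u(W))\leq u(\rho(W))$.
\item It holds $\ES_{1-s}(W)\leq\pi(W)/h(s)$ for $0<s\leq1$, and $\rho(W)\leq\kappa\pi(W)$ if $\kappa<\infty$.
\item For $0<s<1-\alpha$ it holds
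\[ \Ec[V+W]\leq\frac{\Ec[V]}{1-g(s)}+\ES_{1-s}(W). \]
\item Let $U$ be uniform on $(0,1]$ and $\chi$ bounded and measurable. Then $\Ec[\chi(U)]\leq\int\chi\dif g$. Equality holds if $\chi$ is increasing on $(0,1-\alpha]$ and $\chi\geq\chi(1-\alpha)$ on $(1-\alpha,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
a) If $\rho(W)=0$, then $W=0$ a.s. Otherwise, bound $u$ by a supporting line at $\rho(W)$, which has non-negative slope.

b) Use $\min\{t/s,1\}\leq h(t)/h(s)$, which holds since $h$ is increasing and concave, and $g\leq\kappa h$.

c) The function $\tilde g(t)=\min\{g(t),tg(s)/s\}$ is a continuous concave distortion function with
\[ \tilde g\leq g,\qquad 1-\tilde g\leq\frac{1-g}{1-g(s)},\qquad \tilde g(t)\leq\min\{t/s,1\}. \]
Let $\tilde\rho,\tilde\Ec$ be its functionals. Since $\Ec[V]=\int_0^\infty\big(1-g(F_V(t))\big)\dif t$ for non-negative $V$, these three inequalities and \eqref{eq:add} yield
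\[ \Ec[V+W]\leq\tilde\Ec[V+W]\leq\tilde\Ec[V]+\tilde\rho(W)\leq\frac{\Ec[V]}{1-g(s)}+\ES_{1-s}(W). \]

d) As $g'$ is decreasing, this is the Hardy--Littlewood rearrangement inequality. Under the stated condition, $\chi$ agrees a.e.\ with the quantile function of $\chi(U)$ on $(0,1-\alpha]$, and this interval carries $\mathrm{d}g$.
\end{proof}

Compared with \eqref{eq:add}, part c) replaces $\rho(W)$ by an Expected Shortfall at a level arbitrarily close to $\alpha$. This is why the shape of the spectrum will not affect the threshold.

\section{Dynamic reinsurance model}\label{sec:model}

We use the stationary budget-constrained model of \citet{Glauner2020}. Claims and premium income of successive periods are i.i.d.\ copies of a pair $(Y,Z)$ of non-negative random variables with $Z$ bounded and $\rho(Y)+\pi(Y)<\infty$. We call such a pair a \emph{portfolio}. Its components may be dependent. Treaties are retained loss functions from
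\[ \F=\{f:\R_+\to\R_+\mid f(0)=0,\ f\text{ and }\id-f\text{ increasing}\}. \]
We write $I_f=Y-f(Y)$, $\pi(f)=\pi(I_f)$ and $\xi=Z-Y$. With capital $x\in\R$, the insurer chooses $f\in D(x)=\{f\in\F:\pi(f)\leq x^+\}$ and ends the period with
\[ X(x,f)=x+\xi+I_f-\pi(f). \]
For $x\leq0$, the constraint forces $I_f=0$ a.s. A \emph{decision rule} is a measurable map $d$ with $d(x)\in D(x)$. The discount factor $\beta\in(0,1)$ includes the cost of capital rate. Put
\[
\T_dv(x)=\rho\big(-X(x,d(x))+\beta v(X(x,d(x)))\big),
\]
and let $\T v(x)$ be the infimum of this expression over the treaty $d(x)\in D(x)$.

By Fatou's lemma, $\rho$ and $\pi$ have the Fatou property on $L^1$. Hence, Theorems 4.5 and 5.5 of \citet{Glauner2020} apply: the optimal cost of capital for $k$ periods is $J_k=\T^k0$, there is a decision rule with $\T_dJ_{k-1}=J_k$, and the optimal cost under an infinite horizon is $J_\infty=\lim_kJ_k$. Using $d$ forever costs $J^d=\lim_N\T_d^N0$. Measurability is covered by Remark 4.2 there. Let $J^{\id}$ be the cost of never reinsuring.

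\begin{definition}
Let $k\in\N$. A decision rule $d$ is \emph{$k$-rolling} if $\T_dJ_{k-1}=J_k$, and \emph{myopic} if it is $1$-rolling. The \emph{efficiency} $e_k=e_k(g,h,\beta)$ is the largest number $e\leq1$ such that
\[ J^{\id}(x)-J^d(x)\geq e\,\big(J^{\id}(x)-J_\infty(x)\big) \]
for all portfolios, all $k$-rolling rules $d$ and all $x\in\R$.
\end{definition}

The one-period saving of a treaty and its optimal values with and without constraint are
\[
\Gamma(f)=\Ec[\xi+I_f]-\Ec[\xi]-\pi(f),\qquad \gamma(x)=\sup_{f\in D(x)}\Gamma(f),\qquad \bar\gamma=\sup_{f\in\F}\Gamma(f).
\]
The functional $\Gamma$ is concave with $\Gamma(\id)=0$ and $-\pi(Y)\leq\Gamma\leq\rho(Y)$, and $f\mapsto\pi(f)$ is convex. So $\gamma$ is bounded, increasing, zero on $(-\infty,0]$ and concave on $\R_+$. In particular,
\begin{equation}\label{eq:gamma}
\gamma(x+y)\leq\gamma(x)+\gamma(y),\qquad\gamma(\lambda x)\leq\lambda\gamma(x),\qquad x,y\in\R,\ \lambda\geq1.
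\end{equation}
For bounded measurable $v$ and $b\in[0,\beta]$, define
\begin{align*}
L_bv(x,f)&=\Gamma(f)+b\,\Ec[v(X(x,f))],\qquad \Sc_bv(x)=\sup_{f\in D(x)}L_bv(x,f),\\
\Rc_dv(x)&=\Ec\big[X(x,d(x))+\beta v(X(x,d(x)))\big]-x-\Ec[\xi].
\end{align*}
By \eqref{eq:add} and comonotonic additivity,
\begin{equation}\label{eq:R}
\Rc_dv(x)\geq L_\beta v(x,d(x)),\quad\text{with equality if $v$ is increasing.}
\end{equation}
The operators $\Rc_d$ and $\Sc_\beta$ are monotone $\beta$-contractions in the supremum norm on the bounded measurable and the bounded increasing functions, respectively. Denote their fixed points by $G^d$ and $G$. Iteration shows that $v\leq\Rc_dv$ implies $v\leq G^d$. Likewise, $\Rc_dG\leq G$ implies
\begin{equation}\label{eq:upper}
G^d(x)\leq L_\beta G(x,d(x))\leq G(x).
\end{equation}
Finally, let $\ddot a_k=\sum_{j=0}^{k-1}\beta^j$, $\beta_k=\beta\ddot a_{k-1}/\ddot a_k$, $G_0=0$ and $G_k=\Sc_{\beta_k}G_{k-1}$. Then $0=\beta_1<\beta_2<\dots$ and
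\begin{equation}\label{eq:beta}
(1-\beta)\beta^k\leq\beta-\beta_k=\beta^k/\ddot a_k\leq\beta^k.
\end{equation}

\begin{lemma}\label{lem:savings}
\begin{enumerate}
\item The functions $G_k$ are increasing, $\gamma=G_1\leq G_2\leq\dots\leq G\leq\bar\gamma/(1-\beta)$, and $\|G-G_k\|_\infty\leq(k+1)\beta^k\|G\|_\infty$.
\item A rule $d$ is $k$-rolling if and only if $d(x)$ maximizes $L_{\beta_k}G_{k-1}(x,\cdot)$ over $D(x)$ for every $x$.
\item It holds $J^{\id}-J_\infty=G/(1-\beta)$ and $J^{\id}-J^d=G^d/(1-\beta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part a) follows by induction from the monotonicity of the operators and from $\|G-G_k\|_\infty\leq\beta\|G-G_{k-1}\|_\infty+\beta^k\|G\|_\infty$.

Suppose $J_{k-1}(x)=c_{k-1}-\ddot a_{k-1}(x+G_{k-1}(x))$, which is true for $k=1$ with $c_0=0$. For $X=X(x,f)$, comonotonic additivity gives
\[ \rho\big(-X+\beta J_{k-1}(X)\big)=c_k-\ddot a_k\big(x+L_{\beta_k}G_{k-1}(x,f)\big),\qquad c_k=\beta c_{k-1}-\ddot a_k\Ec[\xi]. \]
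This proves the formula for $J_k$ and part b). Letting $k\to\infty$ yields $J_\infty=\hat J-G/(1-\beta)$ with $\hat J(x)=-x/(1-\beta)-\Ec[\xi]/(1-\beta)^2$.

Inserting shows $\T_d\big(\hat J-v/(1-\beta)\big)=\hat J-\Rc_dv/(1-\beta)$, so $\T_d^N\hat J\to\hat J-G^d/(1-\beta)$. If $|v-v'|\leq a+b|x|$, then $|\T_dv-\T_dv'|\leq\beta(a+bc+b|x|)$ with $c=\rho(Y)+\pi(Y)+\|Z\|_\infty$. Hence $\T_d^N\hat J-\T_d^N0\to0$ pointwise and $J^d=\hat J-G^d/(1-\beta)$. For $d\equiv\id$ we have $G^d=0$, so $J^{\id}=\hat J$.
\end{proof}

Consequently, $e_k$ is the best constant in $G^d\geq e_kG$.

\section{Efficiency of a finite planning horizon}\label{sec:finite}

A guarantee for all portfolios requires a quantity that bounds the optimal saving from above and the saving of a rolling rule from below. It will be built from $\gamma(x)$ and
\[ \mu=\Ec[\gamma(\xi)], \]
the value of next period's saving to an insurer without capital.

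\begin{lemma}\label{lem:lower}
Every $k$-rolling rule $d$ satisfies $G^d\geq G_k$ on $\R$ and $G^d\geq\gamma+\beta_2\mu$ on $\R_+$.
\end{lemma}
\begin{proof}
We have $G_k(x)=L_{\beta_k}G_{k-1}(x,d(x))\leq L_\beta G_k(x,d(x))=\Rc_dG_k(x)$, which gives the first claim. For $x\geq0$ and $f\in D(x)$ it holds $X(x,f)\geq\xi$. If $k\geq2$, this yields $G^d(x)\geq G_2(x)\geq\gamma(x)+\beta_2\mu$. If $k=1$, it yields $G^d(x)\geq\Rc_d\gamma(x)\geq\gamma(x)+\beta\mu$.
\end{proof}

The next lemma adapts the usual bounding function argument, cf.\ \citet{HernandezLasserre1999}.

\begin{lemma}\label{lem:weight}
Let $1<\lambda<1/\beta$. Let $w\geq\gamma$ be increasing and of at most linear growth with $\Ec[w(X(x,f))]\leq\lambda w(x)$ for all $x$ and $f\in D(x)$. Then
\[ G-G_k\leq K(\beta\lambda)^kw,\quad k\in\N_0,\qquad\text{where}\quad K=\frac{2\lambda-1}{(\lambda-1)(1-\beta\lambda)}. \]
\end{lemma}
\begin{proof}
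Let $\delta_0=1/(1-\beta\lambda)$. By induction $\Sc_\beta^n0\leq\delta_0w$, so $G\leq\delta_0w$. If $G\leq G_{k-1}+\delta_{k-1}w$, then comonotonic additivity and \eqref{eq:beta} give
\begin{align*}
L_\beta G(x,f)&=L_{\beta_k}G(x,f)+(\beta-\beta_k)\Ec[G(X(x,f))]\\
&\leq L_{\beta_k}G_{k-1}(x,f)+(\beta\lambda\delta_{k-1}+\beta^k\lambda\delta_0)w(x).
\end{align*}
So $G\leq G_k+\delta_kw$ with $\delta_k=(\beta\lambda)^k\delta_0\big(1+\sum_{j=1}^k\lambda^{1-j}\big)\leq K(\beta\lambda)^k$.
\end{proof}

\begin{theorem}\label{thm:guarantee}
Let $\beta<\ell$ and $\max\{1,1/\ell\}<\lambda<1/\beta$. There is a constant $C$, depending only on $g,h,\beta$ and $\lambda$, such that
\[ e_k\geq\frac{1}{1+C(\beta\lambda)^k},\qquad k\in\N. \]
\end{theorem}
\begin{proof}
Choose $s\in(0,1-\alpha)$ with $h(s)\geq1/\lambda$. For $f\in D(x)$, let $W=x^+-\pi(f)+I_f\geq0$. Then $X(x,f)\leq\xi+W$, and Lemma \ref{lem:risk} b) gives
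\[ \ES_{1-s}(W)\leq x^++(\lambda-1)\pi(f)\leq\lambda x^+. \]
Using \eqref{eq:gamma}, Lemma \ref{lem:risk} c), and Lemma \ref{lem:risk} a) for $\ES_{1-s}$, we obtain
\[ \Ec[\gamma(X(x,f))]\leq\Ec[\gamma(\xi)+\gamma(W)]\leq\frac{\mu}{1-g(s)}+\lambda\gamma(x). \]
Hence Lemma \ref{lem:weight} applies to $w=\gamma+c\mu$ with $c=1/\big((\lambda-1)(1-g(s))\big)$.

Let $d$ be $k$-rolling, $C=K\max\{1,c/\beta_2\}$ and $c'=1+C(\beta\lambda)^k$. By Lemma \ref{lem:lower},
\[ G\leq G_k+K(\beta\lambda)^kw\leq c'G^d\qquad\text{on }\R_+. \]
Put $\Delta=\sup_x(G(x)-c'G^d(x))^+<\infty$. For $x<0$ nothing can be ceded, so by \eqref{eq:R}
\[ G(x)=\beta\Ec[G(x+\xi)]\leq c'\beta\Ec[G^d(x+\xi)]+\beta\Delta\leq c'G^d(x)+\beta\Delta. \]
Thus $\Delta\leq\beta\Delta$, i.e.\ $\Delta=0$.
\end{proof}

\section{Efficiency of the myopic policy}\label{sec:myopic}

In this section we assume $\kappa<\infty$ and derive an explicit bound that is valid for every discount factor. Let $V_m=\Sc_\beta^m0$ and $C_m=\sum_{n=0}^{m-1}(\beta\kappa)^n$. The functions $V_m$ are increasing in $x$ and in $m$.

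\begin{lemma}\label{lem:modulus}
It holds $V_m(x+\delta)-V_m(x)\leq C_m\gamma(\delta)$ for all $x\in\R$, $\delta\geq0$ and $m\in\N_0$.
\end{lemma}
\begin{proof}
The case $m=0$ is trivial. Assume the claim for $m-1$ and let $f\in D(x+\delta)$. Put $t=x^+/(x+\delta)$ if $x+\delta>0$ and $t=1$ otherwise. The treaty $f^{(t)}=tf+(1-t)\id$ cedes $tI_f$. Since $t\pi(f)\leq x^+$ and $(1-t)\pi(f)\leq\delta$, we have $f^{(t)}\in D(x)$ and $f^{(1-t)}\in D(\delta)$. Concavity of $\Gamma$ and $\Gamma(\id)=0$ give
\[ \Gamma(f)\leq\Gamma(f^{(t)})+\Gamma(f^{(1-t)})\leq\Gamma(f^{(t)})+\gamma(\delta). \]
Moreover,
\[ W=X(x+\delta,f)-X(x,f^{(t)})=\delta-(1-t)\pi(f)+(1-t)I_f \]
is non-negative, and $\rho(W)\leq\delta+(\kappa-1)(1-t)\pi(f)\leq\kappa\delta$. The induction hypothesis, \eqref{eq:add}, Lemma \ref{lem:risk} a) and \eqref{eq:gamma} yield
\[ \Ec[V_{m-1}(X(x+\delta,f))]\leq\Ec[V_{m-1}(X(x,f^{(t)}))]+C_{m-1}\kappa\gamma(\delta). \]
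Together, $L_\beta V_{m-1}(x+\delta,f)\leq V_m(x)+(1+\beta\kappa C_{m-1})\gamma(\delta)$. Take the supremum over $f$.
\end{proof}

\begin{theorem}\label{thm:myopic}
Let $\kappa<\infty$. For every portfolio and every myopic rule $d$,
\begin{equation}\label{eq:frontier}
G(x)\leq\sum_{n=0}^\infty\beta^n\min\{\kappa^nG^d(x),\bar\gamma\},\qquad x\in\R.
\end{equation}
In particular, $e_1\geq(1-\beta\kappa)^+$.
\end{theorem}
\begin{proof}
Let $m\geq1$. Since $X(x,d(x))\geq x-x^++\xi$ and $\Gamma(d(x))=\gamma(x)$, Lemma \ref{lem:modulus} gives
\begin{align*}
V_m(x)&\leq C_m\gamma(x)+V_m(x-x^+)=C_m\gamma(x)+\beta\Ec[V_{m-1}(x-x^++\xi)]\\
&\leq C_m\Gamma(d(x))+\beta\Ec[V_m(X(x,d(x)))].
\end{align*}
That is, $V_m/C_m\leq\Rc_d(V_m/C_m)$, and therefore $V_m\leq C_mG^d$. By contraction,
\[ G\leq V_m+\beta^m\|G\|_\infty\leq\sum_{n<m}\beta^n\kappa^nG^d+\sum_{n\geq m}\beta^n\bar\gamma, \]
which also holds for $m=0$. Choose the smallest $m$ with $\kappa^mG^d(x)\geq\bar\gamma$, or let $m\to\infty$ if there is none.
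\end{proof}

\section{Worst-case portfolios}\label{sec:worst}

Let $U$ be uniform on $(0,1]$ under $\P$ and have distribution function $g$ under $\Q$. The portfolios in this section are functions of $U$ with finitely many values.

We first treat $\ell<1$. Let $1<\lambda<1/\ell$ and choose $s_0\in(1-\alpha,1)$ with $h(s_0)=1/\lambda$. For parameters $0\leq s_2<s_1<1-\alpha$, $0\leq\sigma\leq s_0-(1-\alpha)$ and $M,H,z>0$, put $B=\1\{U\leq s_1\}$, $A=\{1-\alpha<U\leq1-\alpha+\sigma\}$ and
\begin{equation}\label{eq:portfolio}
Y=M\1\{U\leq s_0\}+H(B+\1_A),\qquad Z=z\1\{U>s_2\}+H\1_A.
\end{equation}
The income is deterministic if $s_2=\sigma=0$. Abbreviate
\[ p=g(s_1),\qquad q=g(s_2),\qquad\eta=h(s_1+\sigma),\qquad\eps=p-\lambda\eta. \]

A treaty matters only through the amounts $\lambda a\in[0,M]$ and $t\in[0,H]$ ceded from the layers $[0,M]$ and $[M,M+H]$, and all such pairs occur. Its premium is $a+\eta t$. On $\{U\leq1-\alpha\}$, hence $\Q$-a.s.,
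\begin{equation}\label{eq:X}
X=x+(\lambda-1)a-\eta t-(H-t)B+z\1\{U>s_2\}-M.
\end{equation}
This is increasing in $U$. On $\{U>1-\alpha\}$ the surplus is at least its value at $U=1-\alpha$, because the extra income on $A$ covers the upper layer. Lemma \ref{lem:risk} d) therefore gives $\Gamma=(\lambda-1)a+(p-\eta)t$ and
\begin{equation}\label{eq:Q}
\begin{aligned}
\Ec[v(X)]&=\E^\Q[v(X)]&&\text{for increasing }v,\\
\Rc_dv(x)&\leq\Gamma(d(x))+\beta\E^\Q[v(X(x,d(x)))]&&\text{for bounded measurable }v.
\end{aligned}
\end{equation}
For increasing $v$, the objective $L_bv$ is strictly increasing in $a$. So for $0\leq x\leq M/\lambda$, every maximizer exhausts the budget. We denote the treaty with $a=x-\eta t$ by $f_t$. It satisfies, $\Q$-a.s.,
\begin{equation}\label{eq:ft}
\Gamma(f_t)=(\lambda-1)x+\eps t,\qquad X(x,f_t)=\lambda(x-\eta t)-(H-t)B+z\1\{U>s_2\}-M.
\end{equation}

In the first construction, the rolling rule hedges completely and its capital stays constant under $\Q$. Leaving the upper layer open once gives a chance of exponential growth. That hedging can compete with the growth of a constrained firm is a known theme in corporate finance, see \citet{RampiniViswanathan2010}.

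\begin{proposition}\label{prop:zero}
Let $\beta\geq\ell$ and $g(s_1)/h(s_1)\geq1/\beta$ for some $s_1\in(0,1-\alpha)$. Then $e_k=0$ for all $k$.
\end{proposition}
\begin{proof}
Take this $s_1$, any $\lambda\in(1,1/\beta)$, $s_2=\sigma=0$ and $H=1$. Then $0<\lambda\eta<p<1$. Let
\[ x^*=1+\sum_{j=0}^{k-1}\beta^{-j},\qquad M\geq2x^*/\beta,\qquad z=M-(\lambda-1)x^*+\lambda\eta. \]
By \eqref{eq:ft},
\begin{equation}\label{eq:centered}
X(x,f_t)-x^*=\lambda(x-x^*)+(1-t)(\lambda\eta-B).
\end{equation}
The intervals $\Lambda_j=\{x:|x-x^*|\leq\sum_{i=0}^{j-1}\lambda^i\}$, $0\leq j\leq k$, lie in $[1,M/\lambda]$. So all $f_t$ with $t\in[0,1]$ are admissible there, and they lead from $\Lambda_{j-1}$ into $\Lambda_j$. Suppose $G_{j-1}$ is affine on $\Lambda_{k-j+1}$ with slope $v\geq0$, as is true for $j=1$. On $\Lambda_{k-j}$, the objective $L_{\beta_j}G_{j-1}(x,f_t)$ is then affine in $(x,t)$, and the coefficient of $t$ is $\eps(1+\beta_jv)>0$. Hence $t=1$ is the only maximizer and $G_j$ is affine on $\Lambda_{k-j}$.

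By induction, every $k$-rolling rule $d$ chooses $f_1$ at $x^*$, and $X(x^*,f_1)=x^*$ $\Q$-a.s. With \eqref{eq:Q} it follows that
\[ G^d(x^*)\leq\frac{(\lambda-1)x^*+\eps}{1-\beta}\leq\frac{x^*}{\beta(1-\beta)}. \]
This bound depends on neither $M$ nor $\lambda$.

Now put $x_n=x^*+\lambda^n\eta$. Using $f_0$ at $x^*$ and $f_1$ at $x_n\leq M/\lambda$, we get from \eqref{eq:centered} and $G\geq0$
\[ G(x^*)\geq\beta(1-p)G(x_1),\qquad G(x_n)\geq(\lambda-1)\lambda^n\eta+\beta G(x_{n+1}). \]
Therefore
\[ \liminf_{M\to\infty}G(x^*)\geq(1-p)(\lambda-1)\eta\,\frac{\beta\lambda}{1-\beta\lambda}, \]
which tends to infinity as $\lambda\uparrow1/\beta$.
\end{proof}

For the rate of convergence, we tune a layer so that the horizons $k$ and $\infty$ disagree on whether to cede it.

\begin{proposition}\label{prop:rate}
Let $\beta\leq\ell<1$. Then $e_k<1$ for all $k$ and $\liminf_k(1-e_k)^{1/k}\geq\beta/\ell$.
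\end{proposition}
\begin{proof}
Fix $\lambda\in(1,1/\ell)$, so that $\beta\lambda<1$, and use \eqref{eq:portfolio} with $H=1$ and $z=M$.

\emph{Step 1: Parameters independent of $k$.} The number $\eps=g(s_1)-\lambda h(s_1+\sigma)$ is positive for $\sigma=0$ and $s_1$ close to $1-\alpha$. It is negative for $\sigma=s_0-(1-\alpha)$ and small $s_1>0$. On the segment between two such points, $\eps$ takes arbitrarily small positive values while $p$ stays in a compact subset of $(0,1)$. We can thus fix $(s_1,\sigma)$ with $\eps>0$ such that
\[ \bar q=\frac{\eps}{1-p}\Big(1+\frac{2}{\beta(\lambda-1)}\Big) \]
is smaller than $p$ and as small as we wish. The parameter $s_2$ will be chosen with $q\in[0,\bar q]$.

By \eqref{eq:X}, every admissible treaty gives $X^+\leq\lambda x^+$ $\Q$-a.s. Since $p/\eta>\lambda$, Lemma \ref{lem:weight} applies to $w(x)=(p/\eta-1)x^+$, whatever $q$ and $M$ are. In particular, $G$ and all $G_j$ vanish on $(-\infty,0]$.

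\emph{Step 2: The value functions.} Let $x_0=\lambda/(\lambda-1)$ and $x\in[x_0,M/\lambda]$. As $\lambda\eta<1$, all $f_t$ with $t\in[0,1]$ are admissible. By \eqref{eq:ft}, $\Q$-a.s.\ we have $X(x,f_t)\leq0$ on $\{U\leq s_2\}$ and $X(x,f_t)\in[\lambda x-1,\lambda x]\subseteq[x_0,\lambda x]$ otherwise. Further,
\[ \E^\Q\big[X(x,f_t)\1\{U>s_2\}\big]=(1-q)\lambda(x-\eta t)-(1-t)(p-q). \]
By induction, $G_j$ is affine on $[x_0,M\lambda^{-j}]$ with slope $v_j$, where
\[ v_0=0,\qquad v_j=\lambda-1+\beta_j\lambda(1-q)v_{j-1}. \]
For $M\geq\lambda^{j+1}x_0$, the map $t\mapsto L_bG_j(x_0,f_t)$ is affine with slope $\varphi(bv_j)$, where
\[ \varphi(y)=\eps-y\big(q(1-\lambda\eta)-\eps\big). \]
With $\omega=\beta\lambda(1-q)$, the slopes $v_j$ increase to $v_\infty=(\lambda-1)/(1-\omega)$ and satisfy $v_j\leq(1-\omega^j)v_\infty$.

\emph{Step 3: Tuning.} Fix $k$. The numbers $y_k=\beta_kv_{k-1}$, $y_\infty=\beta v_\infty$ and $\bar y=(y_k+y_\infty)/2$ are continuous in $q$ and independent of $M$. We have $\varphi(\bar y)>0$ for $q=0$. Since $\bar y\geq\beta(\lambda-1)/2$ and $1-\lambda\eta>1-p$, we have $\varphi(\bar y)\leq0$ for $q=\bar q$. Choose $q$ with $\varphi(\bar y)=0$. Then $\varphi(y)=\eps(1-y/\bar y)$ and
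\[ \varphi(y_k)=-\varphi(y_\infty)=\eps\,\frac{y_\infty-y_k}{y_\infty+y_k}\geq\frac\eps2\,\omega^{k-1}. \]
Let $m\geq k$ and $M=\lambda^{m+1}x_0$. As $\varphi(y_k)>0$, every $k$-rolling rule $d$ chooses $f_1$ at $x_0$. By \eqref{eq:upper} and Lemma \ref{lem:weight},
\begin{equation}\label{eq:regret}
G(x_0)-G^d(x_0)\geq L_\beta G(x_0,f_0)-L_\beta G(x_0,f_1)\geq-\varphi(\beta v_m)-K(\beta\lambda)^{m+1}w(x_0).
\end{equation}
The left-hand side is at most $(1-e_k)G(x_0)\leq(1-e_k)Kw(x_0)$. Letting $m\to\infty$ gives
\[ 1-e_k\geq\frac{\eps}{2Kw(x_0)}\big(\beta\lambda(1-\bar q)\big)^{k-1}. \]
The prefactor does not depend on $k$, so $\liminf_k(1-e_k)^{1/k}\geq\beta\lambda(1-\bar q)$. Finally, let $\bar q\downarrow0$ and $\lambda\uparrow1/\ell$.
\end{proof}

If $\ell\geq1$, the portfolios \eqref{eq:portfolio} are not available. We then exploit the gap between $\beta_k$ and $\beta$.

\begin{proposition}\label{prop:expensive}
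Let $\ell\geq1$. There is a $c>0$ with $1-e_k\geq c\beta^k$ for all $k$.
\end{proposition}
\begin{proof}
\emph{Step 1: Parameters.} Let $r(s)=g(s)/h(s)$. If $r(s_2)>1$, then $h(s_2)<1\leq\ell$ and hence $s_2<1-\alpha$. So
\[ \Phi(s_2,s_1)=\frac{r(s_2)h(s_1)-g(s_1)}{(r(s_2)-1)(g(s_1)-g(s_2))} \]
is well-defined and continuous in $s_1\in(s_2,1]$, and $\Phi(s_2,1)>1$.

We claim that $\Phi<\beta/2$ for some such pair. This is clear if $r(s_1)\geq r(s_2)>1$ for some $s_1>s_2$. Otherwise, take $s^*$ with $r(s^*)>1$ by Assumption \ref{ass}. The intermediate value theorem forces $r>1$ on $(0,s^*]$, so $r$ is decreasing there. Then
\[ \lim_{s_2\downarrow0}\Phi(s_2,s_1)=\frac{1}{r(s_1)}\lim_{s_2\downarrow0}\frac{r(s_2)-r(s_1)}{r(s_2)-1} \]
tends to zero as $s_1\downarrow0$, whether or not $r(0+)$ is finite. This proves the claim.

Fix $s_2<s'$ with $r(s_2)>1$ and $\Phi(s_2,s')<\beta/2$. Given $k$, choose $s_1\in(s',1)$ with $\Phi(s_2,s_1)=(\beta_k+\beta)/2$. Write $r=r(s_2)$, $p=g(s_1)$, $q=g(s_2)$ and $\eta=h(s_1)$, and note that $p<r\eta$. Let
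\[ Y=\1\{U\leq s_1\}+M\1\{U\leq s_2\},\qquad Z\equiv z=1+h(1). \]
A treaty that cedes $t\in[0,1]$ of the lower layer and spends $a\leq h(s_2)M$ on the upper one has premium $a+\eta t$, saving $\Gamma=(r-1)a+(p-\eta)t$, and
\[ X=x+z-a-\eta t-(1-t)\1\{U\leq s_1\}-\big(M-a/h(s_2)\big)\1\{U\leq s_2\}. \]
This is increasing in $U$, so \eqref{eq:Q} holds. Since $X\leq x+z$, the function $G_j$ vanishes on $(-\infty,-jz]$, and Lemma \ref{lem:weight} applies to $w(x)=(r-1)(x^++z/(\lambda-1))$ for any fixed $\lambda\in(1,1/\beta)$.

\emph{Step 2: The value functions.} Let $m\geq k$. Take $M$ so large that $h(s_2)M\geq(m+2)z$ and that $X\leq-mz$ on $\{U\leq s_2\}$ for all $x\in[z-1,(m+2)z]$ and all admissible treaties. For these $x$, every $t\in[0,1]$ is affordable, and $X\in[z-1,x+z]$ on $\{U>s_2\}$.

We show that $G_j$ is affine with slope $r-1$ on $[z-1,(m+2-j)z]$ for $1\leq j\leq m$. Indeed, if $G_{j-1}$ is affine on its interval with slope $v\in\{0,r-1\}$, then $L_bG_{j-1}$ is affine in $(x,a,t)$ with $a$-coefficient $r-1-b(1-q)v>0$. So every maximizer is a treaty $f_t$ with $a=x-\eta t$, and
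\[ L_bG_{j-1}(x,f_t)=(r-1)x+\big(p-r\eta+bv(p-q)\big)t+\text{const}. \]
This completes the induction, and the formula also holds for $j=m+1$ at $x=z$. For $v=r-1$, and for $b=0$, the coefficient of $t$ equals $(r-1)(p-q)\big(b-(\beta_k+\beta)/2\big)$.

\emph{Step 3: The loss.} Every $k$-rolling rule thus chooses $f_0$ at $x=z$. We argue as in \eqref{eq:regret} with the roles of $f_0$ and $f_1$ exchanged and let $m\to\infty$. This gives
\[ (1-e_k)Kw(z)\geq\tfrac12(r-1)(p-q)(\beta-\beta_k)\geq\tfrac12(r-1)(g(s')-q)(1-\beta)\beta^k.\qedhere \]
\end{proof}

\begin{theorem}\label{thm:main}
Let $\rho$ and $\pi$ be as in Section \ref{sec:risk} with $\kappa>1$, and let $\beta\in(0,1)$.
\begin{enumerate}
\item If $\beta<\ell$, then $0<e_k<1$ for all $k\in\N$ and
\[ \lim_{k\to\infty}(1-e_k)^{1/k}=\frac{\beta}{\min\{\ell,1\}}. \]
\item If $\beta>\ell$, then $e_k=0$ for all $k\in\N$. This remains true if only deterministic income and claims with three values are admitted.
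\item If $\beta=\ell$, then $\lim_k(1-e_k)^{1/k}=1$. Under the expected premium principle, $e_k=0$ for all $k\in\N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part a) combines Theorem \ref{thm:guarantee} with Propositions \ref{prop:rate} and \ref{prop:expensive}. In b), we have $g(s)/h(s)\to1/\ell>1/\beta$ as $s\uparrow1-\alpha$, so Proposition \ref{prop:zero} applies. Its proof uses only portfolios of the stated kind. The first claim of c) is contained in Proposition \ref{prop:rate}. If $h$ is linear, concavity of $g$ gives $g(s)/h(s)\geq1/\ell$ on $(0,1-\alpha)$, and Proposition \ref{prop:zero} applies again.
\end{proof}

\begin{remark}
\begin{enumerate}
\item In each construction the estimate holds for every $k$-rolling rule, so breaking ties favourably does not help.
\item For $\theta>0$, the portfolios in Proposition \ref{prop:zero} can be made to satisfy the usual condition $\E[Y]<z<\pi(Y)$. The first inequality holds for large $M$. For the second, add a large constant to both $Y$ and $Z$. The new bottom layer costs $1+\theta$ per unit and is never ceded by a maximizer, so the savings do not change.
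\item Efficiency is a relative notion. Lemmas \ref{lem:savings} and \ref{lem:lower} always give the additive bound $G-G^d\leq(k+1)\beta^k\bar\gamma/(1-\beta)$. For large $k$, Theorem \ref{thm:main} b) therefore concerns insurers who can realize only a small part of the unconstrained saving.
\item At $\beta=\ell$, we do not determine whether $e_k$ vanishes if the condition of Proposition \ref{prop:zero} fails.
\end{enumerate}
\end{remark}

\section{Examples}\label{sec:examples}

We close with the combination used in Example 7.4 of \citet{Glauner2020}, for which Theorem \ref{thm:myopic} is sharp.

\begin{example}\label{ex:ES}
Let $\rho=\ES_\alpha$ and $\pi=(1+\theta)\E$ with $\ell=(1+\theta)(1-\alpha)<1$. Then $\kappa=1/\ell$, and for $\bar\gamma>0$ inequality \eqref{eq:frontier} reads
\[ G/\bar\gamma\leq\psi(G^d/\bar\gamma),\qquad\psi(\tau)=\sum_{n=0}^\infty\beta^n\min\{\ell^{-n}\tau,1\}. \]
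We show that for every $\beta\in(0,1)$ and $\tau\in(0,1-\ell)$, the point $(\tau,\psi(\tau))$ is a limit of attainable pairs $(G^d(x)/\bar\gamma,G(x)/\bar\gamma)$.

Choose $\lambda<\kappa$ with $\lambda(1-\tau)\geq1$ and use \eqref{eq:portfolio} with $s_2=\sigma=0$, $H=\tau/\eta$ and $M=z=\lambda(1-\tau)$. The lower layer costs $1-\tau$ and the upper one $\tau$. Since $p=\kappa\eta$, we have
\[ \Gamma=(\lambda-1)a+(\kappa-1)\eta t,\qquad\bar\gamma=(\lambda-1)(1-\tau)+(\kappa-1)\tau. \]
At $x=0$, \eqref{eq:X} gives $X\leq0$ $\Q$-a.s. Hence $G(0)\leq\beta G(0)$, i.e.\ $G(0)=0$. At $x=\tau$, a myopic rule spends everything on the upper layer, which gives $X=0$ $\Q$-a.s. By \eqref{eq:upper} and Lemma \ref{lem:lower}, $G^d(\tau)=(\kappa-1)\tau$.

Now let $x_n=\min\{\lambda^n\tau,1\}$. At $x_n$, spend $a=\min\{x_n,1-\tau\}$ on the lower layer and the rest on the upper one. Then $\Gamma\geq(\lambda-1)x_n$, and $X=\lambda a\geq x_{n+1}$ $\Q$-a.s.\ on $\{B=0\}$. So $G(x_n)\geq(\lambda-1)x_n+\beta(1-p)G(x_{n+1})$ and
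\[ G(\tau)\geq(\lambda-1)\sum_{n=0}^\infty\beta^n(1-p)^n\min\{\lambda^n\tau,1\}. \]
As $s_1\downarrow0$ and $\lambda\uparrow\kappa$, we obtain $G^d(\tau)/\bar\gamma\to\tau$ and, in view of \eqref{eq:frontier}, $G(\tau)/\bar\gamma\to\psi(\tau)$.

In particular, $e_1\leq\tau/\psi(\tau)$. Letting $\tau\downarrow0$ and using Theorem \ref{thm:myopic} yields
\[ e_1=\Big(1-\frac{\beta}{(1+\theta)(1-\alpha)}\Big)^+. \]
\end{example}

\begin{example}
In the model, $\beta$ is the cost of capital rate discounted for one period. A cost of capital rate of $6\%$ and an interest rate of $2\%$ give $\beta=1/17$. Under the expected premium principle with $\theta=0.2$, the critical level is $\alpha=1-\beta/(1+\theta)\approx0.951$. For $\ES_{0.9}$, the myopic policy is guaranteed about $51\%$ of the optimal saving, and the worst-case relative loss decays at the exponential rate $\beta/\ell\approx0.49$ in the planning horizon. For $\ES_{0.99}$, no finite planning horizon guarantees a positive share, although $\beta$ is small.
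\end{example}

\begin{thebibliography}{99}
\small
\bibitem[Alden and Smith(1992)]{AldenSmith1992}
Alden, J.~M. and Smith, R.~L. (1992). Rolling horizon procedures in nonhomogeneous Markov decision processes. \emph{Operations Research}, 40:S183--S194.

\bibitem[Assa(2015)]{Assa2015}
Assa, H. (2015). On optimal reinsurance policy with distortion risk measures and premiums. \emph{Insurance: Mathematics and Economics}, 61:70--75.

\bibitem[B\"auerle and Glauner(2022)]{BauerleGlauner2022}
B\"auerle, N. and Glauner, A. (2022). Markov decision processes with recursive risk measures. \emph{European Journal of Operational Research}, 296(3):953--966.

\bibitem[Cai and Tan(2007)]{CaiTan2007}
Cai, J. and Tan, K.~S. (2007). Optimal retention for a stop-loss reinsurance under the VaR and CTE risk measures. \emph{ASTIN Bulletin}, 37(1):93--112.

\bibitem[Chi and Tan(2013)]{ChiTan2013}
Chi, Y. and Tan, K.~S. (2013). Optimal reinsurance with general premium principles. \emph{Insurance: Mathematics and Economics}, 52(2):180--189.

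\bibitem[Cohen and Elliott(2009)]{CohenElliott2009}
Cohen, S.~N. and Elliott, R.~J. (2009). Time consistency and moving horizons for risk measures. arXiv:0912.1396.

\bibitem[Dhaene et~al.(2012)]{Dhaene2012}
Dhaene, J., Kukush, A., Linders, D., and Tang, Q. (2012). Remarks on quantiles and distortion risk measures. \emph{European Actuarial Journal}, 2(2):319--328.

\bibitem[Glauner(2020)]{Glauner2020}
Glauner, A. (2020). Dynamic reinsurance in discrete time minimizing the insurer's cost of capital. arXiv:2012.09648.

\bibitem[Gr\"une and Rantzer(2008)]{GrueneRantzer2008}
Gr\"une, L. and Rantzer, A. (2008). On the infinite horizon performance of receding horizon controllers. \emph{IEEE Transactions on Automatic Control}, 53(9):2100--2111.

\bibitem[Hern\'andez-Lerma and Lasserre(1990)]{HernandezLasserre1990}
Hern\'andez-Lerma, O. and Lasserre, J.~B. (1990). Error bounds for rolling horizon policies in discrete-time Markov control processes. \emph{IEEE Transactions on Automatic Control}, 35(10):1118--1124.

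\bibitem[Hern\'andez-Lerma and Lasserre(1999)]{HernandezLasserre1999}
Hern\'andez-Lerma, O. and Lasserre, J.~B. (1999). \emph{Further Topics on Discrete-Time Markov Control Processes}. Springer, New York.

\bibitem[Lo(2017)]{Lo2017}
Lo, A. (2017). A Neyman--Pearson perspective on optimal reinsurance with constraints. \emph{ASTIN Bulletin}, 47(2):467--499.

\bibitem[Rampini and Viswanathan(2010)]{RampiniViswanathan2010}
Rampini, A.~A. and Viswanathan, S. (2010). Collateral, risk management, and the distribution of debt capacity. \emph{Journal of Finance}, 65(6):2293--2322.

\bibitem[Schie{\ss}l et~al.(2025)]{Schiessl2025}
Schie{\ss}l, J., Ou, R., Baumann, M.~H., Faulwasser, T., and Gr\"une, L. (2025). Towards turnpike-based performance analysis of risk-averse stochastic predictive control. arXiv:2504.00701.

\bibitem[Siddig et~al.(2021)]{Siddig2021}
Siddig, M., Song, Y., and Khademi, A. (2021). Rolling horizon policies in multistage stochastic programming. arXiv:2102.04874.

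\bibitem[Zhuang et~al.(2016)]{Zhuang2016}
Zhuang, S.~C., Weng, C., Tan, K.~S., and Assa, H. (2016). Marginal indemnification function formulation for optimal reinsurance. \emph{Insurance: Mathematics and Economics}, 67:65--76.
\end{thebibliography}

\end{document}
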